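# Memory Lower Bounds for In-Place Convolution Blocks from the Hardness of Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedded devices save memory by writing the output of a convolution over its input. The best schedules still need extra memory, and their optimality proofs apply only to direct methods. This paper proves lower bounds for algorithms that may encode activations arbitrarily and run for any length of time. We assume that decoding random binary linear codes requires circuits of exponential size. First, one fixed residual block needs $\Omega(w)$ extra bits on $w\times w$ images, so its line buffer cannot be removed. Second, take a valid-padded shape whose depth grows from $f$ to $f+e$, with $f$ large, $\log f\le e\le f$, and the output no smaller than the input. Some blocks of this shape need $\Omega(f^2/e)$ extra bits, up to an additive logarithmic term, unless exponential time is spent preprocessing their weights. For fixed kernel size and precision, this matches the herringbone method of Gural and Murmann within a constant factor. The hard blocks have specially chosen weights and at least one hidden layer. A single convolution followed by a ReLU is not covered.

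## 1. Introduction

Whether a convolutional network fits on a microcontroller often depends on its largest activation tensor. Gural & Murmann (2019) showed that a layer can share one buffer between its input and output by reclaiming each input pixel after its last use. They proved their herringbone traversal optimal among direct methods for valid padding. They also gave a schedule for residual blocks that uses $3w+2$ extra pixels.

An algorithm need not keep pixels in their original form, however. It can transform them, compress them, or add outputs to live inputs and separate the two later. A footnote of Gural & Murmann (2019) appeals to information theory to rule out savings from transforms. Counting only shows that the input and the output must each fit in memory. Indeed, if one instruction may apply an arbitrary function, every length-preserving map can be computed with no extra memory (Burckel et al., 2014). This leaves open whether the overhead of direct convolution is necessary.

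This paper shows that it is necessary in the worst case, up to a constant factor and under an assumption from code-based cryptography. We contribute (1) a fixed residual block that requires a line buffer and (2) a lower bound for a range of shapes that recovers the herringbone formula. Table 1 lists the cases in which the bounds match. Both results rest on one connection: a program that uses little more memory than its output can distinguish that output from random noise. We build blocks whose outputs are hard to distinguish from noise.

*Table 1. Worst-case extra bits under Assumption 1, for fixed kernel size and precision, up to additive terms logarithmic in the tensor size. The last two rows concern fused blocks (Section 3.1), large $f$, and preprocessing bounded as in Claim 2.*

| Setting | Direct method | Any algorithm |
|---|---|---|
| Fixed residual block, $w\times w$ image | $O(w)$ | $\Omega(w)$ |
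| Same padding, $f\to f$ channels, $\min(h,w)\le f/\log f$ | $O(f\min(h,w))$ | $\Omega(f\min(h,w))$ |
| Valid padding, $f\to f+e$ channels, $\log f\le e\le f$, output no smaller than input | $O(f^2/e)$ | $\Omega(f^2/e)$ |

## 2. Related Work

Several works refine direct in-place convolution. Jokic et al. (2020) overlap the input and output buffers of an accelerator. Busoye et al. (2026) correct the closed form for the herringbone memory cost and give a row-major schedule for general strides and paddings. Saha et al. (2020) prove memory lower bounds for multilayer networks when recomputation is forbidden. These analyses all treat activations as indivisible values.

The closest general lower bound is due to Cook et al. (2025). Using a counting idea of Buhrman et al. (2014), they show that a permutation computable in place can be inverted on average by searching backward through machine configurations. Hence, if one-way permutations can be computed in logarithmic space, some function whose output bits each read four input bits needs more than logarithmic extra memory. That function need not respect a grid or share weights. Our Lemma 3.2 is their search. We apply it to pseudorandom outputs, which removes the need for a permutation and covers layers that expand their input.

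Applebaum et al. (2010) obtain cryptographic hardness in one step of a cellular automaton from the decoding problem, in a model where rules may vary between cells. The masked wires used below follow their approach. Our generator is a variant of that of Fischer & Stern (1996). The additional difficulty here is that a predictable output bit may serve as scratch memory. We therefore make *every* bit of a prescribed output tensor pseudorandom, with shared weights and with security exponential in the overhead of the direct method. To our knowledge, no earlier bound shows that this overhead is necessary for general algorithms.

## 3. Memory Lower Bounds

We describe the hard blocks as local rules on bits. Section 4 converts these rules into convolution weights.

### 3.1. Notation

The precision $b\ge1$ and odd kernel size $k\ge3$ are constants, the stride is 1, and logarithms have base 2. An activation is an integer in $[0,2^b)$, so a pixel is a bit string. The output has $h\times w$ pixels and $f+e$ channels. The input has $f$ channels, with $h\times w$ pixels under same (zero) padding and $(h+k-1)\times(w+k-1)$ pixels under valid padding. Each output pixel is aligned with the center of its window. The two tensors occupy $N_{in}$ and $N_{out}$ bits, and $N=N_{in}+N_{out}$.

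Let $\rho$ be the ReLU clipped at $2^b-1$. Weights are rational, and final outputs are rounded and clipped to $b$ bits. A *residual block* is the map

$$x\mapsto x+W_2*\rho(W_1*x+\theta_1)+\theta_2,$$

with same-padded $3\times3$ kernels and one channel depth throughout.

A *fused block* is a $k\times k$ convolution followed by one or two $1\times1$ convolutions, with $\rho$ between layers. Its hidden layers may be wide. They need not be stored, since each hidden unit can be recomputed from the input window. Direct schedules therefore apply to fused blocks with only a few more accumulators.

### 3.2. Assumptions for the Lower Bounds

**Programs.** A *program* has $M$ bits of writable memory and a read-only table of $P$ states. Each non-halting state names one memory bit. The value of that bit determines what is written there and which state comes next. The program starts with the input in fixed locations and zeros elsewhere. It is *correct* if it always halts with the output in fixed locations. Running time is unrestricted. Counting the program counter as memory, the *overhead* is

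$$d=M+\log P-N_{out}.$$

Ordinary machine code has this form, with its registers counted in $M$, because an indirect access is a decision tree on the address bits. The resulting $P$ is polynomial in $M$ and the sizes of the code and weights.

A *compiler* is a randomized Boolean circuit that receives the weights and outputs a program. It accounts for offline work, such as transforming or factoring the kernels.

**Decoding.** Our only unproved hypothesis is the following.

**Assumption 1.** *There is an $\alpha>0$ such that the following holds for all large even $m$. Let $H\in\mathbb F_2^{m/2\times m}$ be uniform, and let $v\in\mathbb F_2^m$ have independent entries, each equal to 1 with probability $1/100$. No circuit of size $2^{\alpha m}$ recovers $v$ from $(H,Hv)$ with probability at least $2^{-\alpha m}$.*

This is exponential hardness of decoding a random linear code, also known as learning parity with noise from linearly many samples. To our knowledge, all attacks since Prange (1962) take exponential time in this regime.

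**The generator.** Fix an integer $\beta\ge\max(7,1/(3\alpha))$. Let $\mathcal B$ be the set of vectors in $\mathbb F_2^{6\beta}$ with at most a $1/50$ fraction of ones. The entropy bound on Hamming balls gives $|\mathcal B|\le2^{0.142\cdot6\beta}\le2^{\beta-1}$. Give each member of $\mathcal B$ a distinct $\beta$-bit name beginning with 0. Let $\psi$ map names to their vectors and all other strings to zero.

A *seed* $\xi=(\xi_1,\dots,\xi_t)$ consists of $t$ pieces of $\beta$ bits. In a random seed the pieces are independent, and each names a sample of the above noise conditioned to lie in $\mathcal B$. For $H\in\mathbb F_2^{3\beta t\times6\beta t}$, define

$$G_H(\xi)=H\cdot(\psi(\xi_1),\dots,\psi(\xi_t)).$$

This map triples the length of its seed. Lemma A.1 shows that its outputs are pseudorandom.

**Concealment.** Suppose the input bits of a block are divided into constants, $J$ seeds of $t$ pieces each, *masks*, and possibly some distinct entries of $H$. Suppose the output bits are divided into one *partner* for each mask, one copy of each of those entries of $H$, and *holes*. Call a quantity *known* if it can be computed from $H$ and the partners in time $\mathrm{poly}(N)$. The block *conceals* the generator if:

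1. Either the weights are fixed, or they are computed from $H$ in time $\mathrm{poly}(N)$ and the input contains no entries of $H$.
2. For fixed $H$ and seeds, the map from masks to partners is a bijection.
3. Each hole is one bit of the $J$ generator outputs plus a known bit, and different holes use different generator bits.
4. At most $N_{out}$ input bits are not constants.

### 3.3. Case: Residual Blocks

Take a $w\times w$ image. Each pixel holds a matrix $A\in\mathbb F_2^{\beta\times6\beta}$ and fields $u\in\mathbb F_2^{6\beta}$ and $\xi,s,z\in\mathbb F_2^\beta$. Primes denote outputs, and fields outside the image are zero. The matrix $A$ and any unused bits are copied. The other fields obey the following equations over $\mathbb F_2$:

$$
\begin{aligned}
u'(i,j)&=u(i,j)+\begin{cases}\psi(\xi(i,1))&j=1\\u(i,j-1)&j>1\end{cases}\\
s'(i,j)&=s(i,j)+s(i-1,j)+A(i,j)\,u(i,j)\\
z'(i,j)&=z(i,j)+\begin{cases}s(w,j)&i=w\\z(i+1,j+1)&i<w\end{cases}\\
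\xi'(i,j)&=\begin{cases}z(i,1)&j=1\\\xi(i,j)&j>1.\end{cases}
\end{aligned}\tag{1}
$$

The seed sits in the first column. The field $u$ carries it along the rows, and $s$ accumulates a matrix product down the columns. The field $z$ returns the result along the diagonals, where it replaces the seed.

**Claim 1.** *Under Assumption 1, for every $b$ there are a residual block and a constant $c>0$ such that, for all large $w$, every correct program for this block on $w\times w$ images has overhead at least $cw$.*

*Proof.* Section 4.2 realizes (1) as a fixed residual block. Take $J=1$, $t=w$, and $\xi_i=\xi(i,1)$. Divide the first $\beta w$ rows of $H$ into blocks of size $\beta\times6\beta$, and let $A(i,j)$ be the block in position $(j,i)$. All other input bits are masks. The holes are the fields $\xi'(i,1)$.

Conditions 1 and 4 are immediate. Given $H$, the seed and the partners, (1) can be solved uniquely for $u$ from left to right, then for $s$ from top to bottom, and then for $z$ from bottom to top. This proves condition 2. Summing the equations along the same paths gives

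$$
\begin{aligned}
u(i,j)&=\psi(\xi_i)+\text{known},\\
s(w,j)&=\textstyle\sum_iA(i,j)\psi(\xi_i)+\text{known},\\
\xi'(w+1-j,1)&=s(w,j)+\text{known}.
\end{aligned}
$$

The sum in the second line is the $j$th group of $\beta$ bits of $G_H(\xi)$, so condition 3 holds.

Let $c=c_0/2$, with $c_0$ from Lemma 3.1 below. A program with overhead below $cw$ has at most $2^{cw}$ states. For large $w$, its table can be hardwired into a compiler of size $2^{c_0w}$, and $cw\le c_0w-\log N$. This contradicts the lemma. □

**Lemma 3.1.** *Under Assumption 1 there are constants $c_0>0$ and $t_0$, depending only on the assumption, $\beta$ and the polynomial time bounds above, with the following property. If a block conceals the generator with $t\ge t_0$, then no compiler of size $2^{c_0t}$ produces a correct program of overhead at most $c_0t-\log N$ with probability at least $1/2$ over $H$ and its coins.*

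*Proof.* Suppose such a compiler exists. Overhead is nonnegative, so $J\le N\le2^{c_0t}$. Let $X$ be the set of inputs that have the prescribed constants and a leading 0 in every seed piece. By condition 4,

$$|X|\le2^{N_{out}-t}\le2^{N_{out}}/8.$$

We build a test that receives $H$ and $J$ challenge strings. It chooses the partners uniformly and copies any required entries of $H$. It fills the holes according to condition 3, using the challenges as the generator outputs. Call the resulting tensor $y$. The test then runs the compiler on the weights and rejects unless it receives a program within the overhead limit. Finally, it runs the search of Lemma 3.2 on $y$. It accepts if the search gives up or finds an input in $X$.

Suppose the challenges are generator outputs on independent random seeds. By conditions 2 and 3, $y$ has the same law, jointly with $H$, as the output of the block on an input with random seeds and uniform masks. That input lies in $X$. The test accepts whenever the compiler succeeds, and hence with probability at least $1/2$.

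Suppose instead that the challenges are uniform. By conditions 1 and 3, $y$ is uniform and independent of the program. The search gives up with probability at most $1/8$. The program produces at most $|X|$ outputs from inputs in $X$, so the test accepts with probability at most $1/4$.

The test has advantage at least $1/4$ and circuit size $2^{O(c_0t)}$. For small $c_0$ and large $t$, this contradicts Lemma A.1. □

**Lemma 3.2** (after Cook et al., 2025). *There is a search that takes a program of overhead $d$ and a string $y\in\{0,1\}^{N_{out}}$, runs in time $2^{O(d)}\mathrm{poly}(N)$, and either gives up or lists all inputs on which the program outputs $y$. For each program, it gives up on at most $1/8$ of the strings $y$.*

*Proof.* A configuration consists of a state and the memory contents. There are $P2^M=2^{N_{out}+d}$ configurations. Let $R(y)$ contain those from which the program halts with output $y$, whether or not they are reachable from an input. The program is deterministic, so these sets are disjoint. Thus $|R(y)|>8\cdot2^d$ for at most $1/8$ of the strings $y$.

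The set $R(y)$ is a forest whose roots are the halting configurations containing $y$. The predecessors of a configuration can be found by trying each of the $P\le2^d$ states and both old values of the bit it names. Explore the forest from its roots, and give up on reaching more than $8\cdot2^d$ configurations. If the exploration finishes, report the inputs of all starting configurations found. □

### 3.4. Case: Same or Increasing Channel Depth

With $e$ additional channels, a tile of side $L$ must fill about $eL^2$ additional bits. Its wires can carry about $fL$ bits. One generator can therefore serve a tile of side about $f/e$, with a seed of about $f^2/e$ bits. This is the scale of the herringbone overhead.

Let $f$ be large, and set

$$
p=\left\lfloor\frac f{26\beta}\right\rfloor,\quad
\phi=\beta p,\quad
\tau=4\lceil\log 2f\rceil,\quad
L=\min\left\{h,\,w,\,\left\lfloor\frac{\phi}{2b(e+\tau)}\right\rfloor\right\}.\tag{2}
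$$

Under valid padding, fix the input outside the central $h\times w$ pixels to zero. For either padding and any $e\ge0$, condition 4 then holds.

#### 3.4.1. Tile Construction

Suppose $L\ge1$. Cut the $h\times w$ grid into rectangular tiles with side lengths in $[L,2L)$. Each tile has its own seed of $t=Lp$ pieces. All tiles use the same $H$, which is built into the weights.

In each pixel, $\tau$ channels hold a constant *tag*. Their values are 0 or 1, and they give the dimensions of the tile and the coordinates of the pixel within it. One shared rule can therefore act differently at each position of a tile. The low bits of $13\phi$ other channels hold fields $\xi,u,s,z$ of lengths $\phi,6\phi,3\phi,3\phi$. These fit because $\tau+13\phi\le f$ for large $f$.

We use one operation repeatedly. To *broadcast* a message $\mu$ on a field $a$ over a rooted tree of adjacent pixels, output

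$$a'(\text{root})=a(\text{root})+\mu,\qquad a'(q)=a(q)+a(\text{parent of }q).\tag{3}$$

Summing along the path from the root gives $a(q)=\mu+\text{known}$ at every pixel $q$ of the tree.

Divide the columns of a tile into $L$ strips of one or two adjacent columns. Let $c_j$ be the first column of strip $j$. The seed consists of the fields $\xi(i,c_i)$ for $1\le i\le L$, so each strip contains one seed field. Let $v_i\in\mathbb F_2^{6\phi}$ be the result of applying $\psi$ to the $p$ pieces of $\xi(i,c_i)$. Divide $H$ into blocks $H_{ji}$ of size $3\phi\times6\phi$.

All input bits of the tile other than tags and the seed are masks, and their partners occupy the same positions in the output. The holes are the seed positions, the tag channels and the $e$ new channels. A strip has fewer than $4L$ pixels, so by (2) its number of holes is at most

$$\phi+4Lb(e+\tau)\le3\phi.\tag{4}$$

The rule has four parts.

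- In each row $i\le L$, broadcast $v_i$ on $u$ from the pixel $(i,c_i)$.
- For $i,j\le L$, output $s'(i,c_j)=s(i,c_j)+s(i-1,c_j)+H_{ji}u(i,c_j)$, omitting the middle term when $i=1$.
- In strip $j$, broadcast $s(L,c_j)$ on $z$ over a fixed spanning tree rooted at $(L,c_j)$.
- Number the holes of each strip. If the $r$th hole lies in pixel $q$, it outputs bit $r$ of $z(q)$. By (4), this bit exists.

Every remaining mask is copied. Each output depends only on its own pixel and adjacent pixels in the same tile.

Given $H$, the seed and the partners, we can solve uniquely for $u$, then $s$, then $z$. This proves condition 2. The same substitutions show that, throughout strip $j$,

$$z(q)=\sum_{i=1}^LH_{ji}v_i+\text{known}.$$

The sum is the $j$th group of $3\phi$ bits of the generator output. Different holes in a strip read different coordinates, which proves condition 3.

#### 3.4.2. Pointwise Construction

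Suppose $L=0$ and $e\le f$. Each pixel then holds a whole seed of $t=\lfloor bf/\beta\rfloor$ pieces, and its remaining bits are fixed to zero. It outputs the first $b(f+e)$ bits of $G_H(\xi)$. These exist because $3\beta t\ge2bf$ for large $f$. There are no masks and every output bit is a hole, so conditions 2 and 3 hold.

**Claim 2.** *Under Assumption 1 there are constants $c>0$ and $f_0$ with the following property. Take either padding, any $h,w\ge1$, any $f\ge f_0$, and $0\le e\le f$. Put*

$$\Delta=f\cdot\min\left\{h,\ w,\ 1+\frac f{e+\log f}\right\}.$$

*There is a distribution over fused blocks of this shape, each with $\mathrm{poly}(f)$ weights, for which no compiler of size $2^{c\Delta}$ produces a correct program of overhead at most $c\Delta-\log N$ with probability at least $1/2$.*

*Proof.* Choose $H$ uniformly and use the construction selected by $L$. Section 4.3 computes its weights from $H$ in polynomial time, which gives condition 1. The block therefore conceals the generator.

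The fraction $\phi/(2b(e+\tau))$ in (2) is $\Theta(f/(e+\log f))$. If it is at least 1, its floor is $\Theta(1+f/(e+\log f))$, and $t=Lp=\Theta(\Delta)$. Otherwise $\Delta=\Theta(f)$, and the pointwise construction again has $t=\Theta(\Delta)$. Choose $f_0$ so that $t\ge t_0$, and choose $c$ so that $c\Delta\le c_0t$. Lemma 3.1 completes the proof. □

#### 3.4.3. Comparison with Herringbone

Consider valid padding with $1\le e\le f$ and $N_{out}\ge N_{in}$. Put $x^*=(k-1)f/e$. The size condition gives $hwe\ge(k-1)(h+w)f$, and hence $\min(h,w)>x^*$.

When the unprocessed outputs form an $x\times y$ rectangle, the number of activations held beyond the full output size is

$$(x+k-1)(y+k-1)f-xy(f+e)=(k-1)^2f+e\left[(x^*)^2-(x-x^*)(y-x^*)\right].$$

Herringbone always shortens the longer side. Either both sides exceed $x^*$ or they differ by at most 1, so $(x-x^*)(y-x^*)\ge-1/4$. Processing a partial row or column adds $O(f)$ activations. With the in-place permutations of Gural & Murmann (2019), the overhead is therefore at most

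$$b(k-1)^2f^2/e+O(f+\log N)\quad\text{bits}.$$

For $e\ge\log f$, we have $\Delta=\Theta(f^2/e)$, so Claim 2 matches this bound. For smaller $e$, the gap is at most a factor $O(\log f)$.

For same padding with $e=0$, one can sweep along the longer side while saving the last $k$ input lines. This costs $O(f\min(h,w)+\log N)$ bits, which Claim 2 matches when $\min(h,w)\le f/\log f$.

## 4. Implementation Details

It remains to express the rules of Section 3 as blocks. On the inputs used there, all outputs are exact integers in range, so the final rounding and clipping have no effect.

### 4.1. Threshold Units

Write $[\,\cdot\,]$ for an indicator and put $Q=2^b-1$. For an integer-valued affine form $\ell$,

$$\rho(Q(\ell-j+1))=Q\,[\ell\ge j].$$

If $\ell$ takes values in $\{0,\dots,R-1\}$, then any function $g$ on this set satisfies

$$g(\ell)=\sum_{j=0}^{R-1}\big(g(j)-g(j-1)\big)[\ell\ge j],\qquad g(-1):=0.\tag{5}$$

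Thus $g(\ell)$ is a linear combination of $R$ hidden units, with no separate constant term.

Equation (5) covers any function of $O(1)$ activations, by reading them as the digits of a number in base $2^b$. It also covers the parity of the low bits of $O(f)$ activations, by taking their sum. An output activation is a linear combination of its bits, so it suffices to realize each output bit.

### 4.2. Residual Blocks

Rule (1) treats the first column and the last row specially. Zero padding of the hidden layer provides this information. Over the integers, each output bit minus the corresponding input bit can be written as

$$g_0+[j>1]\,g_1+[i<w]\,g_2.$$

Here $g_0$ depends on pixels $(i,j)$ and $(i-1,j)$, $g_1$ on $(i,j)$ and $(i,j-1)$, and $g_2$ on $(i,j)$ and $(i+1,j+1)$.

Using (5), compute $g_0$ with hidden units at $(i,j)$, $g_1$ with units at $(i,j-1)$, and $g_2$ with units at $(i+1,j)$. Each group sees the required pixels in its $3\times3$ window, and the second convolution adds the three results. The units for $g_1$ fall in the padding exactly when $j=1$, and those for $g_2$ exactly when $i=w$. This produces both indicators.

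The number of hidden channels is independent of $w$. To equalize the depths, add zero hidden channels, or add idle input channels that pass through the skip connection.

### 4.3. Fused Blocks

In the tile construction, fix a tag value $\lambda_0$. Each output bit is then a parity of low bits or a function of $O(1)$ activations. It has the form $g(\ell)$ with $R=O(f)$.

The actual tag $\lambda$, read in binary, is a linear form with $2^\tau=\mathrm{poly}(f)$ values. The product $[\lambda=\lambda_0]\,g(\ell)$ is a function of the single form $\ell+R\lambda$, so (5) applies. Summing over $\lambda_0$ realizes the rule with one hidden layer of $\mathrm{poly}(f)$ units.

The pointwise construction uses two hidden layers. The coordinates of each $\psi(\xi_i)$ are linear combinations of units in the first. The second applies (5) to sums of these coordinates, giving the parities specified by $H$.

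In both constructions, the weights have $O(\log f)$ bits and can be written down from $H$ in polynomial time.

## 5. Case Study

### 5.1. A Fifteen-Bit Rule

The block in Claim 1 depends on the constant $\alpha$. A small version makes the reduction explicit and needs no assumption. In (1), give $\xi,s,z$ two bits each, give $u$ three bits, and let $A$ be $2\times3$. Let $\psi$ list the four vectors of weight at most one in $\mathbb F_2^3$. The rule has 15 active bits per pixel, and Section 4.2 applies unchanged.

Take uniform $H\in\mathbb F_2^{2w\times3w}$ and $\sigma\in\mathbb F_2^{2w}$. Form $y$ as in Lemma 3.1, with $\sigma$ as the challenge. Then $y$ is uniform, and its preimages correspond exactly to the solutions of $Hv=\sigma$ that have at most one 1 in each consecutive triple. Finding these solutions is a form of regular syndrome decoding (Augot et al., 2005).

By Lemma 3.2, a correct program of overhead $d$ lets us list all solutions with probability at least $7/8$, in time $2^{O(d)}\mathrm{poly}(w)$. Reducing the overhead of this block to $o(w)$ bits would therefore give a decoder of subexponential size.

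### 5.2. Discussion

Removing Assumption 1 would require a major advance. Cook et al. (2025) show that if $\mathsf L=\mathsf{NP}$, every length-preserving logspace function can be computed in place with $O(\log N)$ extra bits. A fixed residual block is such a function, so an unconditional proof of Claim 1 would separate $\mathsf L$ from $\mathsf{NP}$.

Randomization gives little help. The proof of Lemma 3.1 uses correctness only on one random input. Once its coins are fixed, a randomized program with $P$ states and running time $T$ becomes a deterministic program with $O(PT)$ states. The bounds thus extend to algorithms that succeed with probability at least $1/2$ on each input, at a loss of $\log T+O(1)$ bits.

The results have three main limits. First, the constants are small, so they give no numerical bound for a 2KB network. Second, they are worst-case statements about blocks with a hidden layer, and they do not exclude savings for trained weights or for a single convolution and ReLU. Third, overhead is measured above the output size. For valid-padded shapes whose input is larger than their output, Claim 2 may say less than the trivial bound $M\ge N_{in}$.

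## 6. Conclusion

We asked how much memory can be saved by abandoning direct convolution. Assuming exponential hardness of decoding, the worst-case overhead in each setting of Table 1 can be reduced by at most a constant factor, apart from additive logarithmic terms. In particular, the quantity $f^2/e$ obtained by counting live pixels also limits algorithms that re-encode their activations. The best constant, the shapes that shrink their input, and the single-layer case are not settled here.

## A. Pseudorandomness of the Generator

The argument follows Impagliazzo & Naor (1996) and Fischer & Stern (1996). We include it to account for the conditioned noise and the repeated use of $H$. It relies on the following form of the theorem of Goldreich & Levin (1989).

*Let $(Z,v)$ have any joint distribution with $v\in\mathbb F_2^m$, and let $r\in\mathbb F_2^m$ be uniform and independent of them. If a circuit of size $S$ predicts $\langle r,v\rangle$ from $(Z,r)$ with probability at least $1/2+\eta$, then a circuit of size $S(m/\eta)^{O(1)}$ recovers $v$ from $Z$ with probability at least $(\eta/m)^{O(1)}$.*

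**Lemma A.1.** *Under Assumption 1 there is a $\kappa>0$ such that the following holds for all large $t$ and all $1\le J\le2^{\kappa t}$. Given a uniform $H$, no circuit of size $2^{\kappa t}$ distinguishes the values of $G_H$ on $J$ independent random seeds from $J$ uniform strings with advantage at least $1/4$.*

*Proof.* Put $m=6\beta t$, so that $\alpha m\ge2t$. By Markov's inequality, each group of $6\beta$ noise bits lies in $\mathcal B$ with probability at least $1/2$. The noise of Assumption 1 therefore lies in $\mathcal B^t$ with probability at least $2^{-t}$. Let $v$ be the noise conditioned on this event. Then $(H,Hv)$ has the law of $(H,G_H(\xi))$. Applying Assumption 1 to the circuit that always outputs zero gives $\Pr[v=0]\le2^t\,2^{-2t}=2^{-t}$.

Suppose a distinguisher exists, with $\kappa\le1/2$. Replace its $J$ challenges by uniform strings one at a time. Some step changes the acceptance probability by at least $\varepsilon=2^{-\kappa t}/4$. By averaging, we can fix the other seeds and strings while preserving this gap. Negating the answer if necessary gives a circuit $D$ of size $2^{\kappa t}\mathrm{poly}(t)$ with

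$$\mathbb E_v[\pi_v]-\pi_U\ge\varepsilon.$$

Here $\pi_v$ is its probability of accepting $(H,Hv)$ for fixed $v$, and $\pi_U$ is its probability of accepting a uniform pair.

Given $(H,Hv)$ and $r$, choose $a\in\mathbb F_2^{m/2}$ uniformly and put $H'=H+ar^{\mathsf T}$. Guess $\langle r,v\rangle=0$ if $D$ accepts $(H',Hv)$, and guess 1 otherwise. The matrix $H'$ is uniform and independent of $(a,r,v)$, and

$$Hv=H'v+a\langle r,v\rangle.$$

Thus $D$ accepts with probability $\pi_v$ when $\langle r,v\rangle=0$, and with probability $\pi_U$ otherwise. For each $v\ne0$, the guess is correct with probability $1/2+(\pi_v-\pi_U)/2$. For large $t$, its overall success probability is at least

$$\frac12+\frac\varepsilon2-2^{-t}\ \ge\ \frac12+\frac\varepsilon4.$$

The Goldreich–Levin theorem now gives a circuit of size $2^{O(\kappa t)}\mathrm{poly}(t)$ that recovers the conditioned noise with probability at least $2^{-O(\kappa t)}/\mathrm{poly}(t)$. Removing the conditioning loses a factor of at most $2^t$. For small $\kappa$ and large $t$, the circuit has size at most $2^{2t}\le2^{\alpha m}$ and succeeds with probability at least $2^{-2t}\ge2^{-\alpha m}$. This contradicts Assumption 1. □
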